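# Almost Quadratic Growth for Convex Variational Problems after a Small Renorming

Claude

*Autonomous unpublished manuscript*

We study the minimisation of $\int_0^\infty(\|u'\|^2+f(u))\,dt$ in an arbitrary Banach space, where $f\ge0$ is closed and convex, $f(0)=0$, and $u(0)\in\operatorname{dom}f$ is given. After an arbitrarily small change of the norm, depending on $f$ and $u(0)$, the problem has a unique solution. Its velocity is locally Hölder on $(0,\infty)$ with every exponent below $1/2$, and the velocities of $\delta$-minimisers lie within $O(\sqrt\delta\log(1/\delta))$ of it in $L^2$. The rate $O(\sqrt\delta)$ can be reached for all such problems exactly when the space has an equivalent norm with modulus of convexity of power type 2.

*Keywords:* Variational problem, perturbation method, renorming, well-posedness, quadratic growth

*2020 Mathematics Subject Classification:* Primary 46N10; Secondary 46B03, 49J45, 49K40

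## 1. Introduction

Our main result is a quantitative existence theorem.

**Theorem 1.1.** *Suppose that $(X,\|\cdot\|)$ is a Banach space, $f:X\to[0,\infty]$ is closed and convex, $f(0)=0$, and $a\in\operatorname{dom}f$. Put $b=\|a\|\sqrt{f(a)}$. To an equivalent norm $|\cdot|$ on $X$ associate the problem*

$$(V_{|\cdot|})\quad\begin{cases}F_{|\cdot|}(v)=\int_0^\infty\big(|v(t)|^2+f(u(t))\big)\,dt\to\min,\\[2pt] u(t)=a+\int_0^tv(s)\,ds,\qquad v\in L^2([0,\infty),X).\end{cases}\tag{1}$$

*Given $\varepsilon\in(0,1]$, one can choose $|\cdot|$ so that*

$$\|\cdot\|\le|\cdot|\le(1+\varepsilon)\|\cdot\|\tag{2}$$

*and the following hold.*

(a) *$(V_{|\cdot|})$ has exactly one solution $\bar v$.*

(b) *If $\delta>0$ and $F_{|\cdot|}(v)\le F_{|\cdot|}(\bar v)+\delta$, then*

$$\|v-\bar v\|_2\le750\sqrt{\delta/\varepsilon}\;\log_2(2+b/\delta).\tag{3}$$

(c) *$\bar v$ has a representative which is continuous on $(0,\infty)$, and for each $s>0$ there is $C_s$ such that*

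$$\|\bar v(t+h)-\bar v(t)\|\le C_s\sqrt h\,\log_2(2+1/h),\qquad t\ge s,\quad0<h\le1.$$

Ivanov and Zlateva [8, Theorem 1.1] proved that $(V_{|\cdot|})$ has a solution for some norm satisfying (2), provided that $f\ge k\|\cdot\|$ for some $k>0$. They remarked that a strong minimum of $f$ at $0$ is enough. Their method was developed further in [9, 3, 12]. In particular, Belcheva and Zlateva [3] obtained existence on $[0,1]$ without convexity, and Topalova and Zlateva [12] obtained well-posedness of nearest point problems by renorming. These are qualitative results, with no rate of convergence.

Theorem 1.1 needs no growth condition on $f$. It adds uniqueness, regularity, and a rate with constants independent of $X$, although $X$ may have no strictly convex equivalent norm. Up to the logarithm, this is the behaviour known in Hilbert space, where the functional is strongly convex and the optimal curve belongs to $W^{2,2}_{\rm loc}$ (Barbu [2], Brezis [4]).

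The exponent $1/2$ in (3) cannot be raised when $f(a)>0$, see Remark 4.1. The next theorem determines the spaces in which the logarithm can always be dropped.

**Theorem 1.2.** *For a Banach space $X$ the following are equivalent.*

(i) *$X$ has an equivalent norm with modulus of convexity of power type 2.*

(ii) *For all $f,a,\varepsilon$ as in Theorem 1.1 there are a norm satisfying (2), a solution $\bar v$ of $(V_{|\cdot|})$ and $c>0$ such that*

$$F_{|\cdot|}(v)\ge F_{|\cdot|}(\bar v)+c\|v-\bar v\|_2^2\quad\text{for all }v.\tag{4}$$

(iii) *Statement* (ii) *holds for $\varepsilon=1$ and for those $f$ which are Lipschitz and have a strong minimum at $0$.*

We do not determine the smallest factor that could replace the logarithm in (3). Nor do we decide whether one is needed when $f\ge k\|\cdot\|$.

Without convexity each of (a), (b), (c) can fail for every norm, see Example 6.1. The following remains true.

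**Theorem 1.3.** *Consider (1) on $[0,\infty)$ or on $[0,1]$, in any Banach space. Assume only that $f:X\to[0,\infty]$ is closed and $F_{\|\cdot\|}\not\equiv\infty$. For each $\varepsilon\in(0,1]$ there is a norm satisfying (2) such that every minimising sequence of $F_{|\cdot|}$ has a subsequence converging in the norm of $L^2$ to a solution.*

This strengthens [3, Theorem 6.1], whose proof yields only weak convergence of the velocities.

The main tool is the abstract Theorem 3.2.

## 2. Preliminaries

### 2.1. Notation

All spaces are real and non-zero. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere, and $d(x,A)$ for the distance from $x$ to $A$, all with respect to $\|\cdot\|$. *Closed* means lower semicontinuous. We put
$$\delta\text{-argmin}\,F=\{F\le\inf F+\delta\}.$$
A function $f\ge0$ with $f(0)=0$ has a *strong minimum* at $0$ if $f(x_n)\to0$ implies $x_n\to0$.

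The time interval is $[0,\infty)$ unless stated otherwise. Subsection 2.4 and Section 3 apply to $[0,1]$ as well. The Bochner space over the time interval is $L^2(X)$, with norm $\|\cdot\|_2$. A *stepwise function with $m$ steps* is a function $\sum_{i=1}^m\chi_{I_i}x_i$, where the $I_i$ are disjoint bounded intervals. Stepwise functions are dense in $L^2(X)$.

For $f$ and $a$ as in Theorem 1.1, the function
$$G(v)=\int f\Big(a+\int_0^tv(s)\,ds\Big)dt\tag{5}$$
is convex on $L^2(X)$, and it is closed by Fatou's Lemma.

### 2.2. Uniform convexity

Call a norm *2-convex* if for some $c>0$
$$|x+y|^2+|x-y|^2\ge2|x|^2+c|y|^2\quad\text{for all }x,y.$$
This is equivalent to having a modulus of convexity of power type 2, see [1, 11]. We use two published results.

**Lemma 2.1** ([1]). *If $1<p\le2$ and $x,y\in\ell_p$, then*
$$\Big\|\frac{x+y}2\Big\|_{\ell_p}^2\le\frac{\|x\|_{\ell_p}^2+\|y\|_{\ell_p}^2}2-\frac{p-1}4\|x-y\|_{\ell_p}^2.$$

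**Lemma 2.2** ([11]). *A Banach space has an equivalent 2-convex norm if and only if there is $C$ such that*
$$\sum_k\mathbb E\|M_k-M_{k-1}\|^2\le C\sup_k\mathbb E\|M_k\|^2$$
*for all square integrable martingales $(M_k)$ with values in that space.*

Countably many martingales take their values, almost surely, in one separable subspace. Hence a space with no equivalent 2-convex norm has a separable closed subspace with no such norm.

### 2.3. Cost of curves

Here $f$ and $a$ are as in Theorem 1.1, $|\cdot|$ is any equivalent norm, and $F=F_{|\cdot|}$. The *cost* of an arc of a curve $u$ is the integral of $|u'|^2+f(u)$ over that arc. We use three elementary facts repeatedly.

- The cost is at least $\int2\sqrt{f(u)}\,|u'|\,dt$.
- Replacing an arc by its affine interpolant does not increase $\int|u'|^2dt$.
- If $s>0$ and $f(x),f(y)\le s^2$, then the segment $[x,y]$, traversed with speed $s$, costs at most $2s|x-y|$.

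In particular, $\inf F\le2|a|\sqrt{f(a)}$.

**Lemma 2.3.** *Let $v$ solve $(V_{|\cdot|})$, and let $u$ be the corresponding curve.*

(i) *$|v|^2=f(u)$ almost everywhere.*

(ii) *For $s,h>0$ there is $w\in L^2(X)$ such that $w(t)=v(t+h)$ for $t>s$ and*
$$F(w)-F(v)\le\frac{h^2}{2s^2}F(v).$$

(iii) *If $f$ is finite and continuous, then $f(u(t))$ is non-increasing and tends to $0$ as $t\to\infty$.*

**Proof.** Fix $T,\lambda>0$. Put $w(t)=\lambda v(\lambda t)$ for $t\le T/\lambda$, and $w(t)=v(t+T-T/\lambda)$ afterwards. With $A=\int_0^T|v|^2$ and $B=\int_0^Tf(u)$ we have
$$F(w)-F(v)=(\lambda-1)A+(\lambda^{-1}-1)B.$$
This is minimal at $\lambda=1$, so $A=B$. As $T$ is arbitrary, (i) follows. The difference therefore equals $A(\lambda-1)^2/\lambda$, and $A\le F(v)/2$. Taking $T=s+h$ and $\lambda=T/s$ gives (ii).

For (iii), let $g=f\circ u$. Suppose that $g(t_1)<\lambda<g(t_2)$ for some $t_1<t_2$. Since $g$ is integrable, the component of $\{g>\lambda\}$ containing $t_2$ is a bounded interval, with $g=\lambda$ at both ends. Affine interpolation on this interval strictly lowers the cost, a contradiction. So $g$ is non-increasing, and integrability gives $g\to0$. □

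### 2.4. Lifting to $\ell_1$

Let $\Gamma=S_X\times\mathbb N$ and $Z=\ell_1(\Gamma)$, with norm $\|\cdot\|_1$. Define
$$Q:Z\to X,\qquad Qz=\sum_{(x,n)\in\Gamma}z_{(x,n)}\,x.$$
Then $\|Q\|\le1$. Moreover:

> (L) For every $x\in X$ and every finite $A\subset\Gamma$ there is $z\in Z$, supported by at most one point and vanishing on $A$, such that $Qz=x$ and $\|z\|_1=\|x\|$.

An equivalent norm $N$ on $Z$ induces the *quotient norm* $|x|=\inf\{N(z):Qz=x\}$ on $X$. If $\|\cdot\|_1\le N\le(1+\varepsilon)\|\cdot\|_1$, then the quotient norm satisfies (2).

**Lemma 2.4.** *For every $v\in L^2(X)$,*
$$\int|v|^2=\inf\Big\{\int N(\xi)^2:\ \xi\in L^2(Z),\ Q\xi=v\Big\}.$$

**Proof.** Only "$\ge$" needs proof. Write $|\cdot|_2$ and $N_2$ for the associated $L^2$ norms, and let $\eta>0$. By density, $v=\sum_kv_k$ with stepwise $v_k$ such that $\sum_k|v_k|_2\le|v|_2+\eta$. Lift each $v_k$, value by value, to $\xi_k$ with $N_2(\xi_k)\le(1+\eta)|v_k|_2$. Then $\xi=\sum_k\xi_k$ satisfies $Q\xi=v$ and $N_2(\xi)\le(1+\eta)(|v|_2+\eta)$. □

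### 2.5. Rate of approximation by stepwise functions

The next statement plays the role that graphical density has in [8, Proposition 2.7]. What matters for us is the bound on the number of steps.

**Proposition 2.5.** *Let $(X,|\cdot|)$ be any Banach space, let $f,a$ be as in Theorem 1.1 with $f(a)>0$, and put $b_0=|a|\sqrt{f(a)}$. For each $n\in\mathbb N$ there is a stepwise $w$ with at most $n^2$ steps such that*
$$F_{|\cdot|}(w)\le\inf F_{|\cdot|}+20b_0/n.$$

**Proof.** Write $F=F_{|\cdot|}$. Take $v$ with $F(v)\le\inf F+b_0/n\le3b_0$, and let $u$ be its curve. For $i\ge0$ put
$$s_i=(1+1/n)^{-i}\sqrt{f(a)},\qquad t_i=\min\{t\ge0:f(u(t))\le s_i^2\},\qquad l_i=\int_{t_i}^{t_{i+1}}|v|.$$
The minima exist because $f\circ u$ is lower semicontinuous and integrable. Clearly $0=t_0\le t_1\le\cdots$.

On $[t_i,t_{i+1})$ we have $f(u)>s_{i+1}^2$, so $\sum_i2s_{i+1}l_i\le F(v)\le3b_0$. Also, $\sum_{k\ge i}s_k=(n+1)s_i$ and $|u(t_k)|\le|a|+\sum_{i<k}l_i$. Hence
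$$\sum_{k\ge0}2s_k|u(t_k)|\le(n+1)\Big(2b_0+\sum_i2s_{i+1}l_i\Big)\le10nb_0.$$
Therefore $2s_k|u(t_k)|\le10b_0/n$ for some $k<n^2$.

Consider the curve which interpolates $u$ affinely at $t_0,\dots,t_k$, then goes straight to $0$ with speed $s_k$, and then stays at $0$. Its velocity $w$ has at most $n^2$ steps. On $[t_i,t_{i+1})$, $i<k$, the value of $f$ along this curve is at most $s_i^2\le(1+3/n)f(u(t))$. Thus
$$F(w)\le(1+3/n)F(v)+10b_0/n\le\inf F+20b_0/n.\qquad\square$$

## 3. Variational principle

As in [8], we penalise the distance to finite-dimensional subspaces. However, we work in $Z$, and we replace the Baire category scheme of Deville, Godefroy and Zizler [6] by a recursion which controls the dimensions. The recursion uses a pigeonhole argument of the familiar energy increment type. Once the dimension $n$ is under control, we replace $\ell_1^n$ by $\ell_p^n$ with $p-1$ of order $1/\log n$. This device is well known in convex optimisation, see Nemirovski and Yudin [10].

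For $G:L^2(X)\to[0,\infty]$ and an equivalent norm $N$ on $Z$, set
$$J_N(\xi)=\int N(\xi(t))^2dt+G(Q\xi),\qquad m(N)=\inf_{L^2(Z)}J_N.$$

**Definition 3.1.** Let $K>0$. We call $G$ *$K$-approximable* if, for every norm $N$ with $\|\cdot\|_1\le N\le2\|\cdot\|_1$:

(i) $m(N)\le K$;

(ii) for each $n\in\mathbb N$ there is a stepwise $\xi$ with at most $n^2$ steps such that $J_N(\xi)\le m(N)+K/n$.

**Theorem 3.2.** *Let $G:L^2(X)\to[0,\infty]$ be closed, convex and $K$-approximable, and let $\varepsilon\in(0,1]$. There is a norm $|\cdot|$ satisfying (2) such that $F(v)=\int|v|^2+G(v)$ has a unique minimiser and*
$$\operatorname{diam}(\delta\text{-argmin}\,F)\le150\sqrt{\delta/\varepsilon}\,\log_2(2+K/\delta)\quad\text{for all }\delta>0.\tag{6}$$

**Proof.** For $j\ge1$ put
$$\theta_j=\varepsilon2^{-j-2},\qquad n_j=2^{2^j},\qquad p_j=(1-2^{-j})^{-1}\in(1,2].$$
For $A\subset\Gamma$ let $\tau_A(z)=\sum_{\gamma\notin A}|z_\gamma|$. We construct finite sets $\emptyset=A_0\subset A_1\subset\cdots$ and norms $N_j$ on $Z$, starting from $N_0=\|\cdot\|_1$.

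*Step 1. The form of the perturbation.* Suppose that $A_{j-1}$ and $N_{j-1}$ are defined. For a finite set $A\supset A_{j-1}$ and $c\in\{1,2\}$ let
$$q_{A,c}(z)=\Big(\sum_{\gamma\in A\setminus A_{j-1}}|z_\gamma|^{p_j}+\big(c\,\tau_A(z)\big)^{p_j}\Big)^{1/p_j},\qquad N_{A,c}^2=N_{j-1}^2+\theta_jq_{A,c}^2.$$
Once $A_j$ is chosen, we shall put
$$q_j=q_{A_j,2},\qquad N_j=N_{A_j,2},\qquad\tau_j=\tau_{A_j},\qquad D_j=A_j\setminus A_{j-1}.$$

The norms $N_{A,c}$ have three properties. First, $q_{A,c}\le2\tau_{A_{j-1}}\le2\|\cdot\|_1$ and $4\sum_i\theta_i=\varepsilon$, so
$$\|\cdot\|_1^2\le N_{A,c}^2\le(1+\varepsilon)\|\cdot\|_1^2.$$
Second, all the earlier sets $A_i$ lie in $A$. Hence $N_{A,c}(z)$ depends only on $z|_A$ and $\tau_A(z)$, and it is non-decreasing in the latter. Third, $q_{A,2}^{p_j}\ge q_{A,1}^{p_j}+\tau_A^{p_j}$ and $p_j\le2$, so
$$N_{A,2}^2\ge N_{A,1}^2+\theta_j\tau_A^2.\tag{7}$$

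*Step 2. The choice of $A_j$.* Write $n=n_j$. We claim that for each finite $A\supset A_{j-1}$ there is $A'\supset A$ with
$$\#(A'\setminus A)\le n^2,\qquad m(N_{A',2})\le m(N_{A,1})+K/n.\tag{8}$$

Take $\xi$ from Definition 3.1(ii) for the norm $N_{A,1}$. In each value of $\xi$, use (L) to replace the part outside $A$ by a vector with the same image under $Q$, no larger $\ell_1$ norm, and at most one non-zero coordinate, which lies outside $A$. This leaves $Q\xi$ unchanged. By the second property above, it does not increase $J_{N_{A,1}}(\xi)$.

Let $A'$ consist of $A$ and these at most $n^2$ coordinates. Each value $z$ of the modified $\xi$ is supported by $A'$ and has at most one non-zero coordinate outside $A$. Hence $q_{A',2}(z)=q_{A,1}(z)$, and (8) follows.

Now let $A^0=A_{j-1}$ and $A^{i+1}=(A^i)'$. All the numbers $m(N_{A^i,2})$ lie in $[0,K]$. So for some $i<n$
$$m(N_{A^i,2})-m(N_{A^{i+1},2})\le K/n.$$
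Set $A_j=A^i$. By (8),
$$\#D_j\le n_j^3,\qquad m(N_j)\le m(N_{A_j,1})+2K/n_j.$$
Together with (7) this gives
$$\theta_j\int\tau_j(\xi)^2\le J_{N_j}(\xi)-m(N_j)+2K/n_j\quad\text{for all }\xi\in L^2(Z).\tag{9}$$

*Step 3. The limit norm.* Put
$$N^2=\|\cdot\|_1^2+\sum_{j\ge1}\theta_jq_j^2\le(1+\varepsilon)\|\cdot\|_1^2.$$
For $i>j$ we have $q_i\le2\tau_j$, and $\sum_{i>j}\theta_i=\theta_j$. Thus
$$N_j^2\le N^2\le N_j^2+4\theta_j\tau_j^2.$$
Evaluating $J_N$ along a minimising sequence of $J_{N_j}$ and using (9), we obtain $m(N)\le m(N_j)+8K/n_j$. Another application of (9) yields
$$\theta_j\int\tau_j(\xi)^2\le J_N(\xi)-m(N)+10K/n_j\quad\text{for all }\xi\text{ and }j.\tag{10}$$

*Step 4. The diameter estimate in $L^2(Z)$.* Let $\xi,\zeta\in\delta\text{-argmin}\,J_N$. The number $q_j(z)$ is the $\ell_{p_j}$ norm of the vector $(z|_{D_j},2\tau_j(z))$, and $\tau_j$ is convex and non-negative. So Lemma 2.1 gives
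$$q_j\Big(\frac{z+z'}2\Big)^2\le\frac{q_j(z)^2+q_j(z')^2}2-\frac{p_j-1}4\big\|(z-z')|_{D_j}\big\|_{\ell_{p_j}}^2.$$
The remaining terms of $J_N$ are convex, and $J_N(\frac{\xi+\zeta}2)\ge m(N)$. Since $p_j-1\ge2^{-j}$, it follows that
$$\int\big\|(\xi-\zeta)|_{D_j}\big\|_{\ell_{p_j}}^2\le\frac{4\delta}{\theta_j(p_j-1)}\le16\cdot4^j\,\frac\delta\varepsilon.$$
On $\mathbb R^{D_j}$ the $\ell_1$ norm is at most $(n_j^3)^{2^{-j}}=8$ times the $\ell_{p_j}$ norm. Therefore
$$\big\|(\xi-\zeta)|_{D_j}\big\|_{L^2(Z)}\le32\cdot2^j\sqrt{\delta/\varepsilon}.\tag{11}$$

Let $k\ge1$ be the least index with $n_k\ge K/\delta$. Then $2^k\le2\log_2(2+K/\delta)$. By (10),
$$\int\tau_k(\xi)^2\le11\delta/\theta_k\le25\cdot4^k\delta/\varepsilon,$$
and the same bound holds for $\zeta$. Adding these two tails to the sum of (11) over $j\le k$, we get
$$\|\xi-\zeta\|_{L^2(Z)}\le74\cdot2^k\sqrt{\delta/\varepsilon}\le150\sqrt{\delta/\varepsilon}\,\log_2(2+K/\delta).$$

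*Step 5. Return to $X$.* Let $|\cdot|$ be the quotient norm of $N$. It satisfies (2). By Lemma 2.4, $\inf F=m(N)$ and
$$\delta\text{-argmin}\,F\subset Q(\delta'\text{-argmin}\,J_N)\quad\text{for every }\delta'>\delta.$$
Since $\|Q\|\le1$, letting $\delta'\downarrow\delta$ proves (6). The sets $\delta\text{-argmin}\,F$ are non-empty, closed and nested, and their diameters tend to $0$. Hence they have exactly one common point. □

## 4. Existence, stability and regularity of solutions to (1)

**Proof of Theorem 1.1.** If $f(a)=0$, keep the original norm. Then $F_{\|\cdot\|}(0)=0$ and $F_{\|\cdot\|}(v)\ge\|v\|_2^2$, so all assertions hold with $\bar v=0$.

Assume that $f(a)>0$, and let $G$ be given by (5). Choose $\tilde a\in Z$ with $Q\tilde a=a$ and $\|\tilde a\|_1=\|a\|$. Then $J_N$ is the functional (1) for the space $(Z,N)$, the potential $f\circ Q$ and the initial point $\tilde a$. For $N$ as in Definition 3.1 we have $N(\tilde a)\le2\|a\|$. Hence $m(N)\le4b$, and Proposition 2.5 shows that $G$ is $40b$-approximable. Since $2+40x\le(2+x)^5$ for $x\ge0$, Theorem 3.2 gives (a) and (b).

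We deduce (c) by the method of difference quotients. Fix $s>0$ and put $\rho(h)=\sqrt h\log_2(2+1/h)$. Below, $C$ denotes constants independent of $t\ge s$ and $h\in(0,1]$.

As $F_{|\cdot|}(\bar v)\le4b$, we can apply (3) with $\delta=2bh^2/s^2$ to the function $w$ of Lemma 2.3(ii). This gives
$$\Big(\int_s^\infty\|\bar v(t+h)-\bar v(t)\|^2dt\Big)^{1/2}\le C\sqrt h\,\rho(h).$$
The averages $v_h(t)=h^{-1}\int_t^{t+h}\bar v$ are continuous, and
$$v_h(t+h)-v_h(t)=2\big(v_{2h}(t)-v_h(t)\big)=\frac1h\int_t^{t+h}\big(\bar v(r+h)-\bar v(r)\big)dr.$$
By the Cauchy–Schwarz inequality, the norm of this vector is at most $C\rho(h)$.

Since $\sum_{k\ge0}\rho(2^{-k}h)\le C\rho(h)$, the functions $v_{2^{-k}h}$ converge uniformly on $[s,\infty)$. By Lebesgue's differentiation theorem their limit is a continuous representative of $\bar v$. For this representative $\|\bar v(t)-v_h(t)\|\le C\rho(h)$. The triangle inequality now gives $\|\bar v(t+h)-\bar v(t)\|\le C\rho(h)$. □

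**Remark 4.1.** Suppose that $f(a)>0$ and that $\bar v$ solves (1) for some equivalent norm. Then $\bar v\ne0$. By Lemma 2.3(i), the function $w(t)=\lambda\bar v(\lambda t)$ has excess $(\lambda-1)^2\lambda^{-1}\int|\bar v|^2$ over the minimum. On the other hand, $\|w-\bar v\|_2\ge|\sqrt\lambda-1|\,\|\bar v\|_2$. Letting $\lambda\to1$ shows that no norm gives the rate $o(\sqrt\delta)$.

**Remark 4.2.** Assertions (a) and (b) also hold on $[0,1]$, the interval used in [3]. In that case $b=f(a)$, and the assumption $f(0)=0$ is not needed.

Indeed, assume $f(a)>0$, and fix a curve $u$ and $n\in\mathbb N$. Let $t_i$ be the first time at which $f(u)\le(1-i/n)f(a)$, and let $k\le n$ be the largest index for which such a time exists. Interpolate $u$ affinely at $t_0,\dots,t_k$ and stay at $u(t_k)$ afterwards. The new velocity has at most $n$ steps, and the cost increases by at most $f(a)/n$. The constant curve costs $f(a)$. Applied in $Z$, this shows that $G$ is $f(a)$-approximable, so Theorem 3.2 applies.

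## 5. Quadratic growth

**Proof of Theorem 1.2.** (i)⇒(ii). Take an equivalent 2-convex norm $\|\cdot\|_0\le\|\cdot\|$ and put $|\cdot|^2=\|\cdot\|^2+\varepsilon\|\cdot\|_0^2$. For some $c>0$ the functional $F=F_{|\cdot|}$ satisfies
$$F(v)+F(w)\ge2F\Big(\frac{v+w}2\Big)+c\|v-w\|_2^2\ge2\inf F+c\|v-w\|_2^2.$$
So minimising sequences converge to a solution $\bar v$, and taking $w=\bar v$ gives (4).

The implication (ii)⇒(iii) is trivial.

(iii)⇒(i). By Subsection 2.2, it is enough to find an equivalent 2-convex norm on each separable closed subspace $X_0$ with $\dim X_0\ge2$. We build a potential which forces the optimal curve to move approximately parallel to every line in $X_0$. Then we test (4) in those directions.

*Step 1. The potential.* Put $\eta=1/100$ and $L=23^2$. The sphere $S_{X_0}$ is separable and path connected. So there are $e_k\in S_{X_0}$ such that $\|e_{k+1}-e_k\|\le\eta$ and every point of $S_{X_0}$ is a cluster point of $(e_k)$. Define
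$$r_1=\mu_1=1,\qquad r_{k+1}=\frac{\eta r_k}{k^2},\qquad\frac{\mu_{k+1}}{\mu_k}=\Big(\frac{\eta r_{k+1}}{Lr_k}\Big)^{3/2}.$$
In particular, $\mu_{k+1}/\mu_k\le\eta r_{k+1}/(Lr_k)<10^{-6}$. Set
$$C_k=[0,4r_ke_k]+8\eta r_{k+1}B_X,\qquad f=\sup_k\mu_k\,d(\cdot,C_k),\qquad a=4e_1.$$

Each $C_k$ is the sum of a compact segment and a ball. It is therefore closed and convex, and every point of $X$ has a nearest point in it. Also,
$$0\in C_{k+1}\subset C_k\subset5r_kB_X.$$
Thus $f$ is convex and 1-Lipschitz, and $f(0)=0$. It has a strong minimum at $0$, because $f\ge\mu_k(\|\cdot\|-5r_k)$ for every $k$. On $C_k$ we have $f\le\mu_{k+1}\|\cdot\|\le5\mu_{k+1}r_k$.

Let $|\cdot|$, $\bar v$ and $c$ be given by (iii), and write $F=F_{|\cdot|}$. Let $u$ be the optimal curve, $g=f\circ u$, and
$$E(t)=\int_t^\infty(|\bar v|^2+g).$$
By Lemma 2.3, $g$ decreases to $0$, whence $u(t)\to0$, and $E'=-2\sqrt g\,|\bar v|$ almost everywhere.

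Let $V(x)$ be the infimum in (1) for the initial point $x$. Optimality gives $E(t)\le V(u(t))$. Since $|\cdot|\le2\|\cdot\|$, moving along a segment gives
$$V(x)\le V(y)+4\|x-y\|\max\{f(x),f(y)\}^{1/2}.\tag{12}$$
Put $\beta_k=\mu_{k+1}^{1/2}r_k^{3/2}$. Taking $y=0$ in (12) shows that $V\le45\beta_k$ on $C_k$.

If $y$ is a nearest point to $x$ in $C_k$, then $\|x-y\|\le f(x)/\mu_k$. Hence
$$V(x)\le V(y)+4\mu_k^{-1}\max\{f(x),5\mu_{k+1}r_k\}^{3/2}.\tag{13}$$
Consequently,
$$V(x)\le46\beta_k+4\mu_k^{-1}f(x)^{3/2}\quad\text{for all }x\in X.\tag{14}$$

*Step 2. The curve follows every segment.* We show by induction that for each $k$ there is a time $s_k$ with
$$\|u(s_k)\|\ge3r_k,\qquad E(s_k)\le46\beta_k.\tag{15}$$
As $a\in C_1$, we can take $s_1=0$.

Assume (15), and let $t_k$ be the first time after $s_k$ at which $\|u\|=2r_k$. Since $g$ is monotone, $2\sqrt{g(t_k)}\,r_k\le E(s_k)$. It follows that for all $t\ge t_k$
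$$g(t)\le L\mu_{k+1}r_k,\qquad d(u(t),C_k)\le\eta r_{k+1},\qquad d(u(t),[0,4r_ke_k])\le9\eta r_{k+1}.\tag{16}$$

Choose $t^*>t_k$ such that $x=u(t^*)$ has norm $4r_{k+1}$. Let $y$ be a nearest point to $x$ in $C_k$, and let $z=4r_{k+1}e_{k+1}\in C_{k+1}$. By (16), $\|x-4r_{k+1}e_k\|\le18\eta r_{k+1}$, and so
$$\|y-z\|\le23\eta r_{k+1}.$$
Both $y$ and $z$ lie in $C_k$ and have norm at most $5r_{k+1}$. Hence
$$f(y),f(z)\le\max\{23\eta\mu_{k+1}r_{k+1},\,5\mu_{k+2}r_{k+1}\}=23\eta\mu_{k+1}r_{k+1}.$$
Apply (13) to the pair $x,y$ and (12) to the pair $y,z$. By (16) and the choice of $\mu_{k+1}$, we obtain
$$E(t^*)\le4\mu_{k+1}^{1/2}(\eta r_{k+1})^{3/2}+4\mu_{k+1}^{1/2}(23\eta r_{k+1})^{3/2}+45\beta_{k+1}.$$
Thus the function $W=E-46\beta_{k+1}$ satisfies
$$W(t^*)\le4\mu_{k+1}^{1/2}(24\eta r_{k+1})^{3/2}.$$

Let $s_{k+1}$ be the first time in $[t^*,\infty)$ at which $W\le0$. It exists because $E\to0$. On $[t^*,s_{k+1})$, inequality (14) with index $k+1$ gives $\sqrt g\ge(\mu_{k+1}W/4)^{1/3}$. Therefore, almost everywhere on this interval,
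$$(W^{2/3})'\le-\tfrac43(\mu_{k+1}/4)^{1/3}|\bar v|.$$
Integration yields
$$\int_{t^*}^{s_{k+1}}|\bar v|\le72\eta r_{k+1}\le r_{k+1}.$$
So $\|u(s_{k+1})\|\ge3r_{k+1}$, which completes the induction. In particular, (16) holds for every $k$.

*Step 3. Arcs with almost constant potential.* For $i=0,\dots,k$ let $t_{k,i}$ be the first time in $[t_k,\infty)$ at which $\|u\|=(2-i/k)r_k$. We have
$$g(t_{k,0})\le L\mu_{k+1}r_k,\qquad g(t_{k,k})\ge\mu_{k+1}(r_k-5r_{k+1})\ge\mu_{k+1}r_k/2.$$
So two consecutive times $t'<t''$ among the $t_{k,i}$ satisfy
$$0<g(t')\le\Lambda_k^2\,g(t''),\qquad\text{where }\Lambda_k=(2L)^{1/(2k)}\to1.$$
The chord $d_k=u(t'')-u(t')$ has $\|d_k\|\ge r_k/k$. By (16), its distance to $\mathbb Re_k$ is at most $18\eta r_{k+1}\le r_k/k^2$. Hence $d_k/\|d_k\|$ is within $2/k$ of $e_k$ or of $-e_k$.

Put $x_k=d_k/|d_k|$. Then every $x\in X_0$ with $|x|=1$ is the limit of a subsequence of $(\pm x_k)$, for a suitable choice of signs.

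*Step 4. Testing (4).* Keep $k,t',t''$ as above, and put $s=\sqrt{g(t')}$ and $T=|d_k|/s$. The arc $u|_{[t',t'']}$ costs at least $2s^2T/\Lambda_k$. Replace it by its chord, traversed with velocity $sx_k$, and shift the rest of the curve in time. The resulting velocity $w_0$ satisfies
$$F(w_0)-F(\bar v)\le2s^2T(1-\Lambda_k^{-1}).$$

Fix $y\in X$. Divide $[t',t'+T]$ into $2m$ equal intervals, and add $sy$ and $-sy$ to $w_0$ alternately on them. Call the result $w_m$. The curves of $w_m$ and $w_0$ coincide outside $[t',t'+T]$, and their uniform distance tends to $0$. Since $f$ is Lipschitz,
$$\lim_mF(w_m)=F(w_0)+\tfrac12s^2T\big(|x_k+y|^2+|x_k-y|^2-2\big).$$
On the other hand, (4) gives
$$c\,s^2T\|y\|^2=c\|w_m-w_0\|_2^2\le2\big(F(w_m)+F(w_0)-2F(\bar v)\big).$$
Letting $m\to\infty$ and dividing by $s^2T$, we find
$$c\|y\|^2\le8(1-\Lambda_k^{-1})+|x_k+y|^2+|x_k-y|^2-2.$$
By Step 3, continuity and homogeneity,
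$$|x+y|^2+|x-y|^2\ge2|x|^2+c\|y\|^2\quad\text{for all }x,y\in X_0.$$
So $|\cdot|$ is 2-convex on $X_0$. □

## 6. Non-convex potentials

Here we use the perturbations $d(\cdot,X_j)^2$ of [8, 3]. We add quadratic forms of finite rank, which turn weak convergence of minimising sequences into norm convergence.

**Proof of Theorem 1.3.** Let $G$ be given by (5). For a squared norm $\varphi$ write $F^\varphi(v)=\int\varphi(v)+G(v)$. Put $\theta_j=\varepsilon2^{-j^2}$ and $\sigma_j=\sum_{i>j}\theta_i$, so that $\sigma_j/\theta_j\to0$.

Start with $\varphi_0=\|\cdot\|^2$ and $h_0=0$. At step $j\ge1$ let
$$\psi_j=\varphi_{j-1}+\theta_jh_{j-1}^2,$$
and choose $w_j\in\theta_j^2\text{-argmin}\,F^{\psi_j}$. By density of the stepwise functions, there is a finite-dimensional subspace $X_j$ with $\int d(w_j,X_j)^2\le\theta_j$. Choose $x_1^*,\dots,x_{k_j}^*\in B_{X^*}$ such that $\|x\|\le2\max_i|x_i^*(x)|$ on $X_j$. Put
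$$\varphi_j=\psi_j+\theta_jd(\cdot,X_j)^2,\qquad h_j=\Big(\frac1{k_j}\sum_{i=1}^{k_j}(x_i^*)^2\Big)^{1/2}\le\|\cdot\|.$$
Comparing $x$ with a nearest point in $X_j$ shows that
$$\|x\|\le3d(x,X_j)+2\sqrt{k_j}\,h_j(x)\quad\text{for all }x\in X.\tag{17}$$
The norm defined by $|\cdot|^2=\lim_j\varphi_j\le(1+2\varepsilon)\|\cdot\|^2$ satisfies (2). Let $F=F_{|\cdot|}$.

All the $w_j$ satisfy $\|w_j\|_2^2\le M:=3\inf F_{\|\cdot\|}+1$. Hence
$$\inf F\le F(w_j)\le\inf F^{\psi_j}+2\theta_j^2+2M\sigma_j.$$
Also, $F(v)\ge\inf F^{\psi_j}+\theta_j\int d(v,X_j)^2$ for all $v$. Thus every minimising sequence $(v_n)$ of $F$ satisfies
$$\limsup_n\int d(v_n,X_j)^2\le\eta_j^2,\qquad\text{where }\eta_j=(2\theta_j+2M\sigma_j/\theta_j)^{1/2}\to0.\tag{18}$$

The integral in (18) is the squared distance from $v_n$ to the reflexive space $L^2(X_j)$, see [8, Lemma 2.5]. (This is clear for stepwise functions and extends by continuity.) The sequence $(v_n)$ is bounded, so for every $j$ it lies within $2\eta_j$ of a weakly compact set. By Grothendieck's criterion, a set which lies within every positive distance of some weakly compact set is relatively weakly compact [7, Chapter XIII]; see also [5]. Passing to a subsequence, we may assume that $v_n\to v$ weakly. By weak lower semicontinuity, $\int d(v,X_j)^2\le\eta_j^2$.

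For fixed $t$, the vectors $y_n=\int_0^t(v_n-v)$ tend weakly to $0$, and $\limsup_nd(y_n,X_j)\le2\sqrt t\,\eta_j$. So (17) gives $\|y_n\|\to0$. By Fatou's Lemma, $G(v)\le\liminf_nG(v_n)$. Since $\int|\cdot|^2$ is weakly lower semicontinuous, $v$ is a solution.

Fix $j$ and write $F$ as the sum of
$$G,\qquad\int\big(|\cdot|^2-\theta_{j+1}h_j^2\big),\qquad\theta_{j+1}\int h_j^2.$$
The last two terms are convex and continuous. So the value of each of the three terms at $v$ is at most its lower limit along $(v_n)$. As $F(v_n)\to F(v)$, each term converges to its value at $v$.

The last term is a continuous quadratic form, and $v_n\to v$ weakly. Therefore $\int h_j(v_n-v)^2\to0$. Now (17) and (18) give $\limsup_n\|v_n-v\|_2\le6\eta_j$. Since $j$ is arbitrary, $v_n\to v$ in norm. □

**Example 6.1.** Consider (1) on $[0,\infty)$ with $X=\mathbb R^2$, standard basis $e_1,e_2$, and $a=(1,1)$. Let
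$$D=\big([0,1]\times\{0,1\}\big)\cup\big(\{0,1,\tfrac12,\tfrac13,\dots\}\times[0,1]\big).$$
Given numbers $\omega_n\ge0$, put $f(0)=0$ and $f=1+\omega_n$ on $\{1/n\}\times(0,1)$. Put $f=1$ on the rest of $D$, and $f=\infty$ outside $D$. This function is closed.

Fix any norm $|\cdot|$. A curve of finite cost stays in $D$ and reaches $0$, so it costs at least $2(|e_1|+|e_2|)$. This value is attained by moving with unit speed along the top side and then down the left side of the square. Let $\bar v$ be the velocity of that curve. The curve which instead descends along $\{1/n\}\times[0,1]$, again moving with unit speed throughout, has excess $\omega_n|e_2|$. Its velocity is at $L^2$ distance at least $c/\sqrt n$ from $\bar v$, with $c>0$ independent of $n$.

If all $\omega_n=0$, there are infinitely many solutions. If all $\omega_n>0$, then $\bar v$ is the only solution, and it has a jump at a positive time. If $\omega_n=e^{-n}$, no estimate of the form $\|v-\bar v\|_2=O(\delta^\alpha)$ with $\alpha>0$ holds for $\delta$-minimisers. These conclusions are valid for every norm.
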